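# Truncated orthogonalization as a square-root preconditioner for randomized iterative methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterative-sketching-based Krylov method and its subspace-constrained version orthogonalize each sketched gradient against the previous $\ell-1$ search directions. Existing convergence bounds do not quantify what this memory gains. For Gaussian vector sketches and sufficiently long windows, we determine the iteration count from the singular values of the system matrix $B$. Up to a function of one aspect ratio, and a logarithm for the longest windows, it is the count of the randomized Kaczmarz method preconditioned by $(B^\top B+s^2I)^{1/2}+sI$, where the shift $s$ is fixed by $\ell$. Large outlying singular values therefore enter the count linearly. Small ones undergo a transition: the count is quadratic in the condition number when $\ell$ is below half the rank, linear at half the rank, and independent of it above. We also prove a weaker explicit rate that holds for every sketch distribution.

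*Key words:* linear systems, Kaczmarz method, iterative sketching, Krylov subspace methods, truncated orthogonalization, Gibbs sampler

## 1. Introduction

Consider a consistent linear system
$$Ax=b,\qquad A\in\mathbb R^{m\times n},\ b\in\mathbb R^m .$$
The randomized Kaczmarz (RK) method [12] gains one digit of accuracy in $O(\|A\|_F^2/\sigma_{\min}^2(A))$ steps and keeps no record of earlier steps. Sun, Qi, Han and Xie [14] combine two ways of using storage to reduce this count. One is to enforce a fixed block of equations throughout, following Lok and Rebrova [8]. The other is to keep a moving window of search directions.

Split the rows into a constraint set $\mathcal I_p$, possibly empty, and its complement $\mathcal I_r$. Put
$$B=A_{\mathcal I_r}(I-A_{\mathcal I_p}^\dagger A_{\mathcal I_p}),\qquad x^0=A_{\mathcal I_p}^\dagger b_{\mathcal I_p},\qquad r^k=A_{\mathcal I_r}x^k-b_{\mathcal I_r}.$$
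The subspace-constrained iterative-sketching-based Krylov (SC-IS-Krylov) method [14, Algorithm 2] draws a sketch $S_k$ with $S_k^\top r^k\ne0$ and sets
$$p^k=-Q_{W_k}B^\top S_kS_k^\top r^k,\qquad x^{k+1}=x^k+\frac{\|S_k^\top r^k\|_2^2}{\|p^k\|_2^2}\,p^k. \tag{1.1}$$
Here $W_k$ is spanned by the last $\min\{k,\ell-1\}$ directions, and $Q_W$ is the orthogonal projector onto $W^\perp$. For $\mathcal I_p=\emptyset$ this is the IS-Krylov method of [13].

The constraint has a known effect: it replaces $A$ by $B$. The truncation parameter $\ell$, however, enters [14, Theorem 4.2] only through a trajectory-dependent factor $q_k\ge1$. The experiments in [14] show a substantial gain from larger $\ell$. We ask how this gain depends on the spectrum, and whether the window can do the work of the constraint.

### 1.1. Our contributions

Let $\sigma_1\ge\dots\ge\sigma_d>0$ be the nonzero singular values of $B$, and let $1\le\ell<d$. There is a unique real $s$ with
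$$\sum_{i=1}^d\frac{s}{\sqrt{\sigma_i^2+s^2}}=d-2\ell. \tag{1.2}$$
Define
$$h_i=\sqrt{\sigma_i^2+s^2},\qquad \Phi=\sum_{i=1}^d\frac{\sigma_i^2}{2h_i},\qquad \gamma=\frac{h_d-s}{\Phi}. \tag{1.3}$$
The first three results concern Gaussian vector sketches and windows that are long in the sense of Assumption 2.1.

1. **The iteration count.** Method (1.1) needs about $1/\gamma$ iterations per digit (Theorem 4.1). The upper bound loses a power of an aspect ratio $\alpha$, which is bounded in both applications below. The lower bound is $c/\gamma$ for $\ell\le d/2$, and it has the full factor $\log(1/\varepsilon)$ when $\ell/d$ is small.

2. **Large singular values are only half removed.** For $\ell\le d/4$,
$$\frac1\gamma\asymp\frac1{\sigma_d^2}\sum_{i=1}^d\sigma_i\min\{\sigma_i,s\}. \tag{1.4}$$
On a spectrum with a cluster of large outliers, this is the geometric mean of the RK count and the count with the outliers removed (Corollary 4.2). So the window cannot replace the constraint, and it can be slower than restarting by an unbounded factor.

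3. **Small singular values show a transition at half the rank.** The exponent of $\sigma_1/\sigma_d$ in the count is $2$ below $\ell=d/2$, is $1$ at $\ell=d/2$, and is $0$ above it (Corollary 4.3).

4. **General sketches.** We prove a weaker explicit rate for every sketch distribution, without Assumption 2.1 (Theorem 4.4).

### 1.2. Related work

#### 1.2.1. Minimal error methods with memory

For vector sketches and $\mathcal I_p=\emptyset$, iteration (1.1) is the partial orthogonalization method of Patel, Jahangoshahi and Maldonado [10, Algorithm 2]. They analyze the cases of no memory and full memory and leave the intermediate case to future work. The case $\ell=2$ is the adaptive heavy ball method of [17]. Rieger [11] introduced a related affine search for the Kaczmarz method. The linear rates in [14, 16] express the gain from memory through quantities that depend on the iterates. We know of no earlier bound on this gain in terms of $\ell$ and the singular values.

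#### 1.2.2. Sketch-and-project

Emptying the window after every $\ell$ vector sketches gives the sketch-and-project method [5] with sketch size $\ell$. Dereziński and Rebrova [3] gave a sharp spectral analysis of that method. For Gaussian sketches, $d\ge250$ and $8\le\ell\le d/5$, their Theorem 3.1 and Lemma 3.3 bound the number of vector sketches per digit by
$$C\sigma_d^{-2}\sum_{i>\ell/4}\sigma_i^2. \tag{1.5}$$
Their analysis uses the independence of successive cycles. A moving window depends on its whole history, and (1.4) shows that this changes the answer.

#### 1.2.3. Gibbs samplers

We identify the window with a systematic-scan Gibbs sampler. General comparisons between systematic and random scans [2, 4] lose a factor of order $\ell^2$ or more per step, which would hide the effects studied here. We avoid this loss by using rotation invariance. Two standard ideas are borrowed along the way: concentration through exchangeable pairs [1], and spectral gaps through contracting couplings [9].

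### 1.3. Organization

Section 2 finds the stationary law of the window. Section 3 analyzes a rotation-invariant truncation rule, for which the preconditioner can be seen directly. Section 4 gives the results for (1.1), and Section 5 discusses their limits. The longer proofs are in the appendix.

## 2. Notation and preliminaries

### 2.1. Notations

We identify $\operatorname{Range}(B^\top)$ with $\mathbb R^d$ and take all orthogonal complements there. On this space $\Sigma=B^\top B$ is positive definite. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants. We write $\mathbb E[Y;\mathcal A]$ for $\mathbb E[Y\mathbf 1_{\mathcal A}]$.

### 2.2. The spectral parameters

Set
$$H=(\Sigma+s^2I)^{1/2},\qquad N=H+sI,\qquad \Delta=H-sI,\qquad \kappa=\frac{h_1}{h_d},\qquad \alpha=\frac{2\ell h_1}{\Phi}.$$
The matrices $N$ and $\Delta$ are positive definite, with eigenvalues $N_i=h_i+s$ and $\Delta_i=h_i-s$. By (1.2), the weights $w_i=\Delta_i/(2h_i)\in(0,1)$ sum to $\ell$. Hence
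$$\begin{gathered}N\Delta=\Sigma,\qquad \Phi=\sum_iw_iN_i=\sum_i(1-w_i)\Delta_i,\\ \operatorname{tr}\Delta+2s\ell=2\Phi,\qquad \operatorname{tr}(NH^{-1})=2(d-\ell).\end{gathered} \tag{2.1}$$
Note that $s\ge0$ exactly when $\ell\le d/2$.

**Assumption 2.1.** The sketches $S_k$ are independent standard Gaussian vectors, $\ell\le 3d/4$, and the accuracy $\varepsilon$ satisfies
$$0<\varepsilon\le\frac{\sigma_d}{d\,\sigma_1},\qquad \theta:=\kappa\sqrt{\frac{\alpha\log(1/\varepsilon)}{\ell}}\le c_0,$$
where $c_0$ is a sufficiently small absolute constant.

The ratio $\kappa$ is a shifted condition number, at most $(1+\sigma_1^2/s^2)^{1/2}$. Unless $s$ is near zero, the assumption therefore allows $\sigma_d$ to be exponentially small.

By (2.1) we have $\ell h_d/3\le\Phi\le2\ell h_1$ and $(d-\ell)\Delta_d\le\Phi\le d\Delta_1$. Also, $N_1/N_d$ and $\Delta_1/\Delta_d$ are at most $\sigma_1^2/\sigma_d^2$. Assumption 2.1 thus gives
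$$1\le\alpha\le6\kappa,\qquad \varepsilon^2\le\gamma\le\frac1{d-\ell},\qquad \frac{dN_1}{N_d}\le\varepsilon^{-2},\qquad \frac{\ell}{\alpha^2}\ge\frac{\log(1/\varepsilon)}{6\theta^2}. \tag{2.2}$$
We choose $c_0$ last, so $\ell/\alpha^2$, $d$ and $1/\varepsilon$ may be assumed larger than any absolute constant. We will also use $\alpha,\kappa\le1/\varepsilon$ and $\theta\ge\varepsilon$.

The same bounds give $\Phi\le\operatorname{tr}\Delta\le8\Phi$, so
$$\gamma\asymp\frac{\sigma_{\min}^2(BN^{-1/2})}{\|BN^{-1/2}\|_F^2}.$$
This is the RK rate with preconditioner $N$. The algorithm never computes $N$ or $s$.

### 2.3. The window and its stationary law

Let $e^k=x^k-A^\dagger b$, and assume $e^0\neq0$. By [14, Section 4], $e^k\in\mathbb R^d$ and $r^k=Be^k$. Moreover $e^k\perp W_k$, and each step projects the error orthogonally onto $(p^k)^\perp$. With $X_{k+1}=W_k+\operatorname{span}\{p^k\}$, this reads
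$$e^{k+1}=Q_{X_{k+1}}e^k. \tag{2.3}$$

For Gaussian vector sketches, the vectors $a_k=B^\top S_k$ are independent with law $\mathcal N(0,\Sigma)$. Almost surely $p^k$ is a nonzero multiple of
$$u_k=Q_{W_k}a_k/\|Q_{W_k}a_k\|_2.$$
Store the last $\ell$ of these vectors as the columns of an orthonormal frame $U\in\mathbb R^{d\times\ell}$. The method overwrites the columns in cyclic order.

**Proposition 2.2.** *Let $dU$ be the uniform measure on orthonormal frames, and let $\pi$ be the probability measure*
$$\pi(dU)\ \propto\ \det(U^\top\Sigma^{-1}U)^{-(d-\ell+1)/2}\,dU .$$
*With Gaussian vector sketches, each step $k\ge\ell$ of (1.1) resamples one column from its conditional law under $\pi$. The law of the frame converges to $\pi$ in total variation.*

*Proof.* Fix all columns but one, call the remaining column $u$, and let $V$ be an orthonormal basis of the complement of the fixed columns. By the Schur complement formula, $\det(U^\top\Sigma^{-1}U)$ is proportional to $y^\top(V^\top\Sigma V)^{-1}y$, where $y=V^\top u$. The direction of a vector with law $\mathcal N(0,D)$ in $\mathbb R^j$ has density proportional to $(y^\top D^{-1}y)^{-j/2}$ on the sphere [15]. Taking $j=d-\ell+1$ proves the first claim.

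Let $\Pi_j$ be conditional expectation under $\pi$ given all columns except the $j$-th. It is an orthogonal projection in $L^2(\pi)$. The first full frame has a bounded density with respect to $\pi$, and each sweep applies $\Pi_\ell\cdots\Pi_1$ to this density. By Halperin's theorem [7], powers of this product converge strongly to the projection onto $\bigcap_j\operatorname{Range}(\Pi_j)$.

Lift a function in this intersection to $O(d)$. For each $j$, it is invariant under orthogonal transformations of the columns $j,\ell+1,\dots,d$. These subgroups generate $O(d)$, so the function is constant. ∎

The measure $\pi$ is invariant under $U\mapsto UO$ for $O\in O(\ell)$. We also write $\pi$ for the law of $X=\operatorname{Range}(U)$.

In view of (2.3), we measure convergence by the worst-case error reduction over $K$ consecutive steps late in the run:
$$\mu(K)=\lim_{k\to\infty}\mathbb E\,\|Q_{X_{k+K}}\cdots Q_{X_k}\|_2^2,\qquad K(\varepsilon)=\min\{K:\mu(K)\le\varepsilon\}. \tag{2.4}$$
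By Proposition 2.2, $\mu(K)=\mathbb E\|M_K\|_2^2$, where $M_K=Q_{X_K}\cdots Q_{X_0}$ is formed from the chain started in $\pi$.

## 3. Rotation-invariant truncation

Method (1.1) discards the oldest direction. We first study the rule that discards a uniformly random direction of the window.

**Algorithm 1 (uniform truncation).** Perform $\ell$ steps of (1.1). Then, for $k\ge\ell$:

1. Draw a uniform unit vector $w\in X_k$ and set $W_k=X_k\cap w^\perp$.
2. Compute $p^k$ and $x^{k+1}$ by (1.1).
3. Set $X_{k+1}=W_k+\operatorname{span}\{p^k\}$.

Since $e^k\perp W_k$, equation (2.3) still holds. Let $\mathsf S$ denote averaging over $U\mapsto UO$ with $O$ uniform in $O(\ell)$. The windows of Algorithm 1 form a reversible chain with transition operator $\mathcal P=\mathsf S\Pi_1\mathsf S$. This chain converges to $\pi$ by the proof of Proposition 2.2, so (2.4) applies to it as well.

### 3.1. A Lyapunov equation

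For a subspace $W$, let $\widetilde P_W$ be the orthogonal projector onto $N^{-1/2}W$, and let $V$ be an orthonormal basis of $W^\perp$. Define
$$R_W=N^{-1/2}(I-\widetilde P_W)N^{-1/2}=V(V^\top NV)^{-1}V^\top,\qquad \tau(W)=\operatorname{tr}(R_W\Sigma).$$
Thus $e^\top R_We$ is the squared distance from $e$ to $W$ in the norm defined by $N^{-1}$. Put
$$G_W=R_W\Sigma R_W,\qquad \Gamma_W=(I-R_WN)(I-NR_W).$$
The reason for the choice of $N$ is the identity $N^2=\Sigma+2sN$. Together with $R_WNR_W=R_W$, it gives
$$\Gamma_W-G_W=I-R_WH-HR_W. \tag{3.1}$$

On average, adding a direction lowers $R$ by about $G/\tau$, and discarding one raises it by about $\Gamma/(2\Phi-\tau)$. The next lemma shows that the choice (1.2) makes the two denominators agree. Let $\eta=42\theta/\kappa$, and call an $\ell$-dimensional subspace $X$ *balanced* if $|\tau(X)-\Phi|\le\eta\Phi$.

**Lemma 3.1.** *Under Assumption 2.1,*
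$$\pi(X\text{ is not balanced})\le\varepsilon^{100},\qquad \pi\bigl(\operatorname{tr}(Q_X\Sigma)<\ell\sigma_1^2/\alpha^2\bigr)\le\varepsilon^{99}.$$

**Lemma 3.2.** *Let $X\to X'$ be a step of Algorithm 1, and define $\Xi_X$ by*
$$\Phi\,\mathbb E[R_{X'}-R_X\mid X]=I-R_XH-HR_X+\Xi_X. \tag{3.2}$$
*Under Assumption 2.1, every balanced $X$ satisfies $\pm\Xi_X\preceq C\eta\,(G_X+\Gamma_X)$.*

**Remark 3.3.** If $e\perp X$, then $R_XNe=e$, and therefore
$$(I-R_XH-HR_X)e=-\Delta R_Xe. \tag{3.3}$$
The next error is $e'=Q_{X'}e$, and $R_{X'}e'=R_{X'}e$. Hence
$$\mathbb E[R_{X'}e'\mid X,e]=(I-\Phi^{-1}N^{-1}\Sigma)\,R_Xe+\Phi^{-1}\Xi_Xe .$$
Apart from the last term, the mean of $R_Xe$ follows Richardson's iteration on the normal equations with preconditioner $N$.

### 3.2. Convergence analysis

**Theorem 3.4.** *Under Assumption 2.1, the stationary chain of Algorithm 1 satisfies, for every $K$,*
$$\mu(K)\le\mathbb E\|M_K\|_F^2\le\varepsilon^{-2}\bigl(1-(1-C\theta)\gamma\bigr)^K+K\varepsilon^{99}.$$
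*If $\ell\le d/2$, then also $\mu(K)\ge\frac17\bigl(1-(1+C\theta)\gamma\bigr)^{2K}$.*

In particular, uniform truncation has $K(\varepsilon)\asymp\gamma^{-1}\log(1/\varepsilon)$ for $\ell\le d/2$, with absolute constants.

## 4. The SC-IS-Krylov method

### 4.1. Convergence analysis

Our main result concerns the unmodified method (1.1).

**Theorem 4.1.** *Under Assumption 2.1, the SC-IS-Krylov method has the following properties.*

*(a) $K(\varepsilon)\le C\alpha^{14}\gamma^{-1}\log(1/\varepsilon)$. Moreover, the iterates started at $x^0$ satisfy*
$$\limsup_{k\to\infty}\frac1k\log\|x^k-A^\dagger b\|_2^2\le-c\,\alpha^{-14}\gamma\qquad\text{almost surely.}$$

*(b) If $\ell\le d/2$, then $K(\varepsilon)\ge c\gamma^{-1}$.*

*(c) If $\ell\le c\,\alpha^{-12}d$, then $K(\varepsilon)\ge c\gamma^{-1}\log(1/\varepsilon)$.*

To obtain (1.4), write $\gamma^{-1}=\Phi N_d/\sigma_d^2$. If $\ell\le d/4$, then $w_d\le\ell/d\le1/4$. This gives $s\le h_d\le2s$ and $N_d\asymp s$. Finally, $s\sigma_i^2/h_i\asymp\sigma_i\min\{\sigma_i,s\}$.

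### 4.2. Outlying singular values

The test matrices of [14] have clusters of large and of small singular values. The window treats the two kinds differently. In both corollaries the sketches are Gaussian vectors and $0<\varepsilon\le\sigma_d/(d\sigma_1)$.

**Corollary 4.2.** *Suppose that $n_L$ singular values of $B$ equal $\lambda\sqrt{d/n_L}$, where $\lambda\ge1$, and that the others equal $1$. Let $\ell=4n_L$, $d\ge Cn_L$ and $\lambda^2\log(1/\varepsilon)\le cn_L$. Then*
$$K(\varepsilon)\asymp\lambda\,d\log(1/\varepsilon).$$

*Proof.* Equation (1.2) reads $\sum_i(1-s/h_i)=8n_L$, and the outliers contribute at most $n_L$ to this sum. Hence $s\asymp\sqrt{d/n_L}$. It follows that $\kappa\asymp\lambda$, $\Phi\asymp\lambda n_Ls$, $\alpha\asymp1$ and $\gamma^{-1}\asymp\lambda d$. Apply Theorem 4.1(a) and (c). ∎

For this spectrum the RK count is $\|B\|_F^2/\sigma_d^2\asymp\lambda^2d$. Restarting with the same memory needs only $O(d)$ steps per digit, by (1.5). Thus the moving window gains a factor $\lambda$ over the RK count and loses a factor $\lambda$ to restarting.

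**Corollary 4.3.** *Fix $\beta\in(0,1/4]$. Suppose that at least $(1-\beta)d$ singular values of $B$ are at least $\beta\sigma_1$, and that $\log(1/\varepsilon)\le c_\beta d$. With $\chi=\sigma_1/\sigma_d$,*
$$c_\beta\,d\,\chi^{j}\le K(\varepsilon)\le C_\beta\,d\,\chi^{j}\log(1/\varepsilon),$$
*where $c_\beta,C_\beta>0$ depend only on $\beta$, and*
$$j=\begin{cases}2,&\beta d\le\ell\le(\frac12-\beta)d,\\ 1,&\ell=\frac d2\ \text{ and }\ \chi^2\log(1/\varepsilon)\le c_\beta d,\\ 0,&(\frac12+\beta)d\le\ell\le\frac34d.\end{cases}$$

*Proof.* Constants in this proof may depend on $\beta$. In the second case $s=0$, so $\kappa=\chi$, $\Phi=\frac12\sum_i\sigma_i\asymp d\sigma_1$, $\alpha\asymp1$ and $\gamma^{-1}\asymp d\chi$.

In the other cases $\sum_i|s|/h_i\ge2\beta d$. The singular values below $\beta\sigma_1$ contribute at most $\beta d$ to this sum. Hence $|s|\ge\beta^2\sigma_1$, and both $\kappa$ and $\alpha$ are bounded. If $s>0$, then $\gamma^{-1}=\Phi N_d/\sigma_d^2\asymp d\chi^2$. If $s<0$, then $\gamma\ge h_d/\Phi\ge1/(2\kappa\ell)$.

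Theorem 4.1 now gives every bound except the lower bound for $j=0$. For that, note that $M_K$ fixes a nonzero vector whenever $\ell+K<d$. ∎

### 4.3. General sketches

The next bound uses only the orthogonality of $\ell$ consecutive directions. Write $\|D\|_{(\ell)}$ for the sum of the $\ell$ largest eigenvalues of $D$.

**Theorem 4.4.** *Let the sketches come from any distribution with $\mathbb E[SS^\top]\succ0$, redrawn while $S_k^\top r^k=0$. For $D\succ0$ on $\mathbb R^d$, put*
$$\nu=\inf_{\|e\|_2=1}\mathbb E\,\frac{\|S^\top Be\|_2}{\|S^\top BD^{-1/2}\|_2},$$
*with $0/0=0$. If $\ell$ divides $K$, then (1.1) satisfies*
$$\mathbb E\log\frac{\|e^K\|_2^2}{\|e^0\|_2^2}\le-K\,\frac{\ell\nu^2}{\|D\|_{(\ell)}} .$$
*For Gaussian sketches with $q$ columns and $\ell\le d/2$, one can choose $D$ so that*
$$\frac{\|D\|_{(\ell)}}{\ell\nu^2}\le\frac C{\sigma_d^2}\Biggl[\frac1\ell\sum_{i\le\ell}\sigma_i^2+\frac1{q\ell}\Bigl(\sum_{i\le\ell}\sigma_i\Bigr)^2+\frac1q\sum_{i>\ell}\sigma_i^2\Biggr].$$

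*Proof.* We may assume $e^K\ne0$ almost surely, since otherwise the expectation is $-\infty$. Then $\|e^{k+1}\|_2^2=(1-t_k^2)\|e^k\|_2^2$, where
$$t_k=\frac{\|S_k^\top Be^k\|_2^2}{\|p^k\|_2\|e^k\|_2}.$$
With $u_k=p^k/\|p^k\|_2$, equation (1.1) gives $\|p^k\|_2\le\|S_k^\top Bu_k\|_2\|S_k^\top Be^k\|_2$. Hence
$$Y_k:=\frac{\|S_k^\top Be^k\|_2}{\|S_k^\top BD^{-1/2}\|_2\|e^k\|_2}\le t_k\,(u_k^\top Du_k)^{1/2}.$$
Any $\ell$ consecutive vectors $u_k$ are orthonormal, so Ky Fan's inequality gives $\sum_{k<K}u_k^\top Du_k\le(K/\ell)\|D\|_{(\ell)}$. By Cauchy–Schwarz,
$$\sum_{k<K} t_k^2\ge\frac{\ell\,(\sum_{k<K} Y_k)^2}{K\|D\|_{(\ell)}}.$$
Redrawing only removes outcomes with $Y_k=0$, so $\mathbb EY_k\ge\nu$. Jensen's inequality proves the first claim.

For Gaussian sketches take $D=N+q\Sigma/\Phi$. By (2.1),
$$\|D\|_{(\ell)}\le2\Phi+\frac q\Phi\sum_{i\le\ell}\sigma_i^2.$$
By [6, Proposition 10.1] and $\operatorname{tr}\Delta\le2\Phi$,
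$$\mathbb E\|S^\top BD^{-1/2}\|_2\le\sqrt q\,\|BD^{-1/2}\|_2+\|BD^{-1/2}\|_F\le3\sqrt\Phi .$$
The inequality $\mathbb E[Y/Z]\ge(\mathbb E\sqrt Y)^2/\mathbb EZ$ then gives $\nu^2\ge cq\sigma_d^2/\Phi$. It remains to insert
$$\Phi=\sum_i\sigma_i\sqrt{w_i(1-w_i)}\le\sum_{i\le\ell}\sigma_i+\Bigl(\ell\sum_{i>\ell}\sigma_i^2\Bigr)^{1/2}. \qquad∎$$

## 5. Concluding remarks

With Gaussian vector sketches, a long moving window acts as a shifted square-root preconditioner. On large singular values it is weaker than restarting. Once it covers more than half the rank, it also removes the effect of small singular values.

The results have the following limits.

- The two-sided bounds require Assumption 2.1. For row sampling and block sketches we have only Theorem 4.4.
- The lower bounds concern the worst-case error late in the run, as defined in (2.4). We do not estimate how quickly the window approaches $\pi$.
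- The exponent of $\alpha$ has not been optimized. No such factor occurs for Algorithm 1.
- All statements count iterations in exact arithmetic. Orthogonalization costs $O(n\ell)$ operations per step, so Corollary 4.3 gives no advantage over direct solvers.

## References

[1] S. Chatterjee. Stein's method for concentration inequalities. *Probab. Theory Related Fields* 138, 2007.

[2] I. Chlebicka, K. Łatuszyński, B. Miasojedow. Solidarity of Gibbs samplers: the spectral gap. arXiv:2304.02109.

[3] M. Dereziński, E. Rebrova. Sharp analysis of sketch-and-project methods via a connection to randomized singular value decomposition. arXiv:2208.09585.

[4] J. Gaitonde, E. Mossel. Comparison theorems for the mixing times of systematic and random scan dynamics. arXiv:2410.11136.

[5] R. M. Gower, P. Richtárik. Randomized iterative methods for linear systems. *SIAM J. Matrix Anal. Appl.* 36, 2015.

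[6] N. Halko, P.-G. Martinsson, J. A. Tropp. Finding structure with randomness. *SIAM Rev.* 53, 2011.

[7] I. Halperin. The product of projection operators. *Acta Sci. Math. (Szeged)* 23, 1962.

[8] J. Lok, E. Rebrova. A subspace constrained randomized Kaczmarz method for structure or external knowledge exploitation. *Linear Algebra Appl.* 698, 2024.

[9] Y. Ollivier. Ricci curvature of Markov chains on metric spaces. *J. Funct. Anal.* 256, 2009.

[10] V. Patel, M. Jahangoshahi, D. A. Maldonado. An implicit representation and iterative solution of randomly sketched linear systems. arXiv:1904.11919.

[11] J. Rieger. Generalized Gearhart–Koshy acceleration for the Kaczmarz method. *Math. Comp.* 92, 2023.

[12] T. Strohmer, R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. *J. Fourier Anal. Appl.* 15, 2009.

[13] Y. Sun, D. Han, J. Xie. Connecting randomized iterative methods with Krylov subspaces. arXiv:2505.20602.

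[14] Y. Sun, H.-D. Qi, D. Han, J. Xie. On subspace-constrained preconditioning for randomized iterative methods. arXiv:2605.29304.

[15] D. E. Tyler. Statistical analysis for the angular central Gaussian distribution on the sphere. *Biometrika* 74, 1987.

[16] Y. Wang, Y. Sun, D. Han, J. Xie. Linear convergence of Gearhart–Koshy accelerated Kaczmarz methods for tensor linear systems. arXiv:2604.05816.

[17] Y. Zeng, D. Han, Y. Su, J. Xie. On adaptive stochastic heavy ball momentum for solving linear systems. *SIAM J. Matrix Anal. Appl.* 45, 2024.

## Appendix. Proof of the main results

Assumption 2.1 is in force throughout.

### A.1. Proof of Lemmas 3.1 and 3.2

Put $L=2h_1$. Then $N\preceq LI$, $\Delta\preceq LI$, and $L/\Phi=\alpha/\ell\le\eta^2/1000$.

**Lemma A.1.** *Let $\zeta\sim\mathcal N(0,D)$ with $0\ne D\preceq LI$, and let $\Theta=\mathbb E[\zeta\zeta^\top/\|\zeta\|_2^2]$. Then*
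$$(\operatorname{tr}D-2L)\,\Theta\preceq D\preceq(\operatorname{tr}D+2L)\,\Theta.$$

*Proof.* Both matrices are diagonal in an eigenbasis of $D$. Let $\varphi_i=\zeta_i^2/\|\zeta\|_2^2$. Gaussian integration by parts, applied to the Lipschitz field $\varphi_i\zeta$, gives
$$D_{ii}=\mathbb E[\|\zeta\|_2^2\varphi_i]=\mathbb E\Bigl[\varphi_i\Bigl(\operatorname{tr}D+2D_{ii}-2\frac{\zeta^\top D\zeta}{\|\zeta\|_2^2}\Bigr)\Bigr].$$
The factor in parentheses is within $2L$ of $\operatorname{tr}D$. ∎

Let $X\sim\pi$, and let $W$ be a uniform hyperplane of $X$. Let $y$ be a unit vector of $N^{-1/2}X$ orthogonal to $N^{-1/2}W$. Then
$$\begin{gathered}E:=R_W-R_X=N^{-1/2}yy^\top N^{-1/2},\qquad E\Sigma E\preceq LE,\\ 0\le\tau(W)-\tau(X)=y^\top\Delta y\le L.\end{gathered} \tag{A.1}$$
We describe the pair $(W,X)$ in two ways.

Given $W$, Proposition 2.2 and rotation invariance show that $X=W+\operatorname{span}\{a\}$ with $a\sim\mathcal N(0,\Sigma)$. Thus $y$ is parallel to $\zeta=(I-\widetilde P_W)N^{-1/2}a$. The covariance of $\zeta$ is $(I-\widetilde P_W)\Delta(I-\widetilde P_W)$, with trace $\tau(W)$. Lemma A.1, conjugated by $N^{-1/2}$, gives
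$$\pm\bigl(G_W-\tau(W)\,\mathbb E[E\mid W]\bigr)\preceq2L\,\mathbb E[E\mid W]. \tag{A.2}$$

Given $X$, we have $W=X\cap g^\perp$ with $g\sim\mathcal N(0,I)$. Thus $y$ is parallel to $\zeta'=\widetilde P_XN^{1/2}g$. The covariance of $\zeta'$ is $\widetilde P_XN\widetilde P_X$, with trace $2\Phi-\tau(X)$ by (2.1). Hence
$$\pm\bigl(\Gamma_X-(2\Phi-\tau(X))\,\mathbb E[E\mid X]\bigr)\preceq2L\,\mathbb E[E\mid X]. \tag{A.3}$$

*Proof of Lemma 3.1.* Let $Z=NH^{-1}$, and put
$$\omega=\operatorname{tr}(ZE)=y^\top H^{-1}y\in[h_1^{-1},h_d^{-1}],\qquad \Psi(W)=\operatorname{tr}(ZG_W)=\|\Sigma^{1/2}R_WZ^{1/2}\|_F^2 .$$
The triangle inequality gives $|\sqrt{\Psi(W)}-\sqrt{\Psi(X)}|\le\sqrt{L\omega}$. By (3.1) and (2.1),
$$\operatorname{tr}\bigl(Z(\Gamma_X-G_X)\bigr)=\operatorname{tr}Z-2\operatorname{tr}(R_XN)=2(d-\ell)-2(d-\ell)=0 .$$
Taking traces against $Z$ in (A.2) and (A.3) therefore yields
$$\Bigl|\frac{\Psi(W)}{\mathbb E[\omega\mid W]}-\tau(W)\Bigr|\le2L,\qquad \Bigl|\frac{\Psi(X)}{\mathbb E[\omega\mid X]}-(2\Phi-\tau(X))\Bigr|\le2L .$$

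For the upper tail, let $p_+(x)=\mathbb E[\omega;\tau(X)\ge x]$ and take $(1+\eta/2)\Phi\le x\le(1+\eta)\Phi$. By (A.1),
$$\{\tau(X)\ge x+L\}\subset\{\tau(W)\ge x+L\}\subset\{\tau(X)\ge x\}.$$
Minkowski's inequality then gives
$$(x-L)\,p_+(x+L)\le\mathbb E[\Psi(W);\tau(W)\ge x+L]\le\bigl(\sqrt{2\Phi-x+2L}+\sqrt L\bigr)^2p_+(x).$$

For the lower tail, let $p_-(x)=\mathbb E[\omega;\tau(W)\le x]$ and take $(1-\eta)\Phi\le x\le(1-\eta/2)\Phi$. In the same way,
$$(2\Phi-x-L)\,p_-(x-L)\le\mathbb E[\Psi(X);\tau(X)\le x-L]\le\bigl(\sqrt{x+2L}+\sqrt L\bigr)^2p_-(x).$$

Since $L\le\eta^2\Phi/1000$, both inequalities imply $p_\pm(x\pm L)\le(1-\eta/4)p_\pm(x)$. Start at $x=(1\pm\eta/2)\Phi$ and iterate $\lceil\eta\Phi/(4L)\rceil$ times. The bounds on $\omega$ give
$$\pi(X\text{ is not balanced})\le2\kappa\, e^{-\eta^2\Phi/(16L)}\le2\kappa\varepsilon^{110}\le\varepsilon^{100}.$$

For the second claim, draw $a$ and $g$ from their conditional laws given $(W,X)$. The vectors $\zeta,\zeta'$ are parallel, and so are $Q_Wa$ and $(I-Q_X)g$. Each pair has inner product $\langle a,g\rangle$. Therefore
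$$\|\zeta\|_2\,\|\zeta'\|_2=\|Q_Wa\|_2\,\|(I-Q_X)g\|_2 .$$
The norm of a centered Gaussian vector with covariance $D$ is within $C\sqrt{\|D\|_2\log(1/\varepsilon)}$ of $\sqrt{\operatorname{tr}D}$, except with probability $2\varepsilon^{100}$. Apply this to the four vectors, conditionally on $W$ or on $X$ as appropriate. Use also the first claim and (2.2). Outside an event of probability $9\varepsilon^{100}$, we obtain
$$\sqrt{\operatorname{tr}(Q_W\Sigma)}\ge(1-C\theta)\,\Phi/\sqrt\ell=(1-C\theta)\,2h_1\sqrt\ell/\alpha .$$
Since $\operatorname{tr}(Q_X\Sigma)\ge\operatorname{tr}(Q_W\Sigma)-\sigma_1^2$ and $\ell/\alpha^2$ is large, the claim follows. ∎

*Proof of Lemma 3.2.* The step passes through $X\supset W\subset X'$, so
$$\mathbb E[R_{X'}-R_X\mid X]=\mathbb E[E\mid X]-\mathbb E\bigl[\mathbb E[E\mid W]\bigm| X\bigr].$$
If $X$ is balanced, then (A.1)–(A.3) give
$$\pm(\Phi\,\mathbb E[E\mid X]-\Gamma_X)\preceq C\eta\,\Gamma_X,\qquad \pm(\Phi\,\mathbb E[E\mid W]-G_W)\preceq C\eta\, G_W .$$
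Since $R_W=R_X+E$,
$$\pm(G_W-G_X)\preceq\eta G_X+(1+\eta^{-1})E\Sigma E\preceq\eta G_X+\frac{2L}\eta E .$$
The conditional mean of the last term given $X$ is at most $4L\Gamma_X/(\eta\Phi)\preceq\eta\Gamma_X$. So the left side of (3.2) differs from $\Gamma_X-G_X$ by a matrix between $\pm C\eta(G_X+\Gamma_X)$. Now use (3.1). ∎

### A.2. Proof of Theorem 3.4

*Proof of the upper bound.* Let $e\perp X$, and put
$$F=e^\top R_Xe,\qquad \Lambda=e^\top\Delta R_Xe=\|e\|_2^2-2sF.$$
Since $N_dF\le\|e\|_2^2\le N_1F$, we have $\Lambda\ge\Delta_dF$. We claim that
$$e^\top\Gamma_Xe\le e^\top G_Xe\le\kappa\Lambda. \tag{A.4}$$

The first inequality follows from (3.1) and (3.3). If $s\le0$, the second follows from $G_X\preceq\Delta_1R_X$ and $\Delta_1/\Delta_d\le\kappa$.

If $s\ge0$, put $x=R_Xe$. The compressions of $N$ and $\Delta$ to $X^\perp$ commute, and $R_X$ inverts the first of them. Hence
$$e^\top G_Xe\le N_1\,x^\top\Delta x,\qquad x^\top\Delta x\le\frac{\Lambda}{N_d}\le\frac{e^\top\Delta e}{N_d^2}. \tag{A.5}$$
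In this case $N_1/N_d\le\kappa$, which proves (A.4).

For balanced $X$, Lemma 3.2, (3.3) and (A.4) give
$$\mathbb E[e^\top R_{X'}e\mid X]\le F-(1-C\theta)\Lambda/\Phi\le\bigl(1-(1-C\theta)\gamma\bigr)F .$$
Apply this to each column of $M_k$, using $R_{X'}Q_{X'}=R_{X'}$. Let $\mathcal A$ be the event that $X_0,\dots,X_{K-1}$ are balanced. By induction,
$$\mathbb E[\operatorname{tr}(M_K^\top R_{X_K}M_K);\mathcal A]\le\frac d{N_d}\bigl(1-(1-C\theta)\gamma\bigr)^K .$$
Multiply by $N_1$ and use (2.2). By Lemma 3.1, the complement of $\mathcal A$ contributes at most $dK\varepsilon^{100}$ to $\mathbb E\|M_K\|_F^2$. ∎

For vector- or matrix-valued functions of the frame, write $\|f\|_\pi^2=\mathbb E\|f(U)\|_F^2$. If $f$ depends only on $X$, put
$$\mathcal E(f)=\langle f,(I-\mathcal P)f\rangle_\pi=\tfrac12\mathbb E\|f(X)-f(X')\|_F^2=\|(I-\Pi_j)f\|_\pi^2,$$
where $j$ is arbitrary.

On functions of $X$ with $f=Q_Xf$, the operator $\mathcal Tf=Q_X\mathcal Pf$ is a positive semidefinite contraction. By reversibility, $\mathcal T^Kf=\mathbb E[M_Kf(X_0)\mid X_K]$. Jensen's inequality, applied to this conditional expectation and then to the spectral measure of $\mathcal T$, gives
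$$\mathbb E\|M_Kf(X_0)\|_F^2\ge\|\mathcal T^Kf\|_\pi^2\ge\|f\|_\pi^2\Bigl(1-\frac{\mathcal E(f)}{\|f\|_\pi^2}\Bigr)^{2K}. \tag{A.6}$$
The lower bound in Theorem 3.4 thus follows from the next lemma.

**Lemma A.2.** *Let $\ell\le d/2$, and let $v$ be a unit eigenvector of $\Sigma$ for $\sigma_d^2$. The function $z(X)=N_dR_Xv$ satisfies*
$$z(X)\perp X,\qquad \|z(X)\|_2\le1,\qquad \|z\|_\pi^2\ge0.16,\qquad \mathcal E(z)\le(1+C\theta)\gamma\|z\|_\pi^2 .$$

*Proof.* The first two properties follow from the definition of $R_X$. Put
$$\xi=\Delta_d/N_d=1-2s/N_d\in(0,1],\qquad \rho=\|\widetilde P_Xv\|_2^2.$$
Then $v^\top z=1-\rho$ and $z^\top Nz=N_d(1-\rho)$. In particular $\|z\|_2\ge1-\rho$, and
$$z^\top\Delta z=N_d(1-\rho)-2s\|z\|_2^2\le N_d(\xi+\rho).$$
It follows that $v^\top G_Xv=z^\top\Sigma z/N_d^2\le\kappa(\xi+\rho)$. By (A.5), $z^\top G_Xz$ obeys the same bound. Moreover,
$$v^\top(\Gamma_X-G_X)v=1-2h_d\,v^\top R_Xv=(1+\xi)\rho-\xi .$$
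For balanced $X$, Lemma 3.2 and (A.4) now give
$$|v^\top\Xi_Xv|+|z^\top\Xi_Xv|\le C\theta(\xi+\rho).$$

For arbitrary $X$, equations (3.2) and (3.3) and the bound $0\preceq R_X\preceq I/N_d$ show that each of these two terms is at most $2\Phi/N_d=2\xi/\gamma$. The unbalanced windows therefore contribute at most $4\xi\varepsilon^{98}$ to the mean. Hence
$$\mathbb E|v^\top\Xi_Xv|+\mathbb E|z^\top\Xi_Xv|\le C\theta(\xi+\mathbb E\rho). \tag{A.7}$$

By stationarity, the left side of (3.2) has mean zero. Pairing it with $v$ on both sides gives $(1+\xi)\mathbb E\rho-\xi\le C\theta(\xi+\mathbb E\rho)$. Thus
$$\mathbb E\rho\le(1+C\theta)\frac{\xi}{1+\xi}\le\min\{2\xi,\,0.6\},$$
and $\|z\|_\pi^2\ge(1-\mathbb E\rho)^2\ge0.16$.

Finally, pair (3.2) with $z$ and $v$, and use (3.3):
$$\mathcal E(z)=\gamma\|z\|_\pi^2-\frac{N_d}\Phi\,\mathbb E[z^\top\Xi_Xv].$$
By (A.7), the last term is at most $C\theta\xi N_d/\Phi=C\theta\gamma$ in absolute value. ∎

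### A.3. Proof of Theorem 4.1

We work with functions $f(U)\in\mathbb R^{d\times d}$, and call $f$ *bounded* if $\|f(U)\|_2\le1$ everywhere. The first lemma restates Theorem 3.4 as a Poincaré inequality.

**Lemma A.3.** *Let $f$ be a bounded function of $X$ with $f=Q_Xf$ and $\|f\|_\pi^2\ge\varepsilon^{20}$. Then $\mathcal E(f)\ge c\gamma\|f\|_\pi^2$.*

*Proof.* Take $K=\lceil48\gamma^{-1}\log(1/\varepsilon)\rceil$. By Theorem 3.4 and (2.2), the left side of (A.6) is at most $\varepsilon^{21}$. Hence $(1-\mathcal E(f)/\|f\|_\pi^2)^{2K}\le\varepsilon$, which gives the claim. ∎

Let $c_1$ be a small absolute constant. By (2.2), we can fix an even integer $t\ge2$ with
$$\frac{c_1\ell}{2\alpha^2}\le t\le \frac{c_1\ell}{\alpha^2}.$$
A *block* is an interval $J=\{k+1,\dots,k'\}\subset\{1,\dots,\ell\}$ of length at most $t$. Put $T_J=\Pi_{k'}\cdots\Pi_{k+1}$, and let $\Pi_J$ be conditional expectation given the columns outside $J$. One pass through a block is comparable to resampling the whole block.

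**Lemma A.4.** *For every block $J$ and every bounded $f$,*
$$\|T_Jf\|_\pi^2\le\|f\|_\pi^2-\tfrac12\|(I-\Pi_J)f\|_\pi^2+\varepsilon^{98}.$$

*Proof.* Condition on the columns outside $J$, and let $Y$ be their span. By Lemma 3.1, $\operatorname{tr}(Q_Y\Sigma)\ge t\sigma_1^2/c_1$ except with probability $\varepsilon^{99}$. The exceptional event contributes at most $d\varepsilon^{99}$, so assume that this bound holds.

Take two frames $U,U'$ with the given outside columns. Update column $j\in J$ in both, using the same $a\sim\mathcal N(0,\Sigma)$. If $W,W'$ are the spans of the other columns, the new columns satisfy
$$\|u-u'\|_2\le\frac{2\|(Q_W-Q_{W'})a\|_2}{\|Q_Wa\|_2}.$$
We also have
$$\|Q_W-Q_{W'}\|_F\le2\|U-U'\|_F,\qquad \operatorname{tr}(Q_W\Sigma)\ge(c_1^{-1}-1)\,t\sigma_1^2.$$
If $\zeta\sim\mathcal N(0,D)$ and $\operatorname{tr}D\ge8\|D\|_2$, then concavity of the logarithm gives
$$\mathbb E\|\zeta\|_2^{-4}=\int_0^\infty\frac{x\,dx}{\sqrt{\det(I+2xD)}}\le\int_0^\infty\frac{x\,dx}{(1+x\operatorname{tr}D/4)^4}\le\frac C{(\operatorname{tr}D)^2}.$$
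By Cauchy–Schwarz, and for $c_1$ small enough,
$$\mathbb E\|u-u'\|_2^2\le\frac{C\sigma_1^2\|U-U'\|_F^2}{\operatorname{tr}(Q_W\Sigma)}\le\frac{\|U-U'\|_F^2}{100t}.$$

The Markov kernel $T_J^*T_J$ consists of at most $2t$ such updates. During them, $\mathbb E\|U-U'\|_F^2$ never exceeds twice its initial value. At the end, every column in $J$ has been renewed, so this expectation is at most $1/50$ of its initial value. Thus $T_J^*T_J$ at least halves Lipschitz constants.

This operator is self-adjoint and positive semidefinite for the conditional law. The spectral measure of each centered Lipschitz function is therefore supported in $[0,\frac12]$. Since such functions are dense, the operator has norm at most $\frac12$ on centered functions. Apply this to $(I-\Pi_J)f$, and use $T_J\Pi_J=\Pi_JT_J=\Pi_J$. ∎

From now on $M_k$ refers to the stationary cyclic chain $U_0,U_1,\dots$ of (1.1). Let $\mathsf Qf=Q_XfQ_X$, an orthogonal projection in $L^2(\pi)$. Given $f_0=\mathsf Qf_0$, define
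$$f_k=\mathbb E[M_kf_0(U_0)M_k^\top\mid U_k].$$
Then $f_k=\mathsf Q\Pi_kf_{k-1}$, with the index of $\Pi$ read modulo $\ell$. In particular $\|f_k\|_\pi$ is nonincreasing, and boundedness is preserved.

If $0\le k'-k\le\ell$, every column introduced between times $k$ and $k'$ is still present at time $k'$. Hence $Q_{X_{k'}}\cdots Q_{X_k}=Q_{X_{k'}}Q_{X_k}$. It follows that
$$f_{k'}=\mathsf QT_Jf_k\quad\text{for a block }J=\{k+1,\dots,k'\}, \tag{A.8}$$
and that $f_{j\ell}=T^jf_0$, where $T=\mathsf Q\Pi_\ell\cdots\Pi_1\mathsf Q$.

The next lemma shows that a function which loses little norm in one sweep is nearly rotation invariant. This is what makes Lemma A.3 applicable to the cyclic chain.

**Lemma A.5.** *Let $f=\mathsf Qf$ be bounded, and put $\mathcal D=\|f\|_\pi^2-\|Tf\|_\pi^2+\varepsilon^{98}$.*

*(i) For every $O\in O(\ell)$, we have $\|f-f(\cdot\,O)\|_\pi^2\le C\alpha^{12}\mathcal D$.*

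*(ii) If $\|f\|_\pi^2\ge\varepsilon^{19}$, then $\|Tf\|_\pi^2\le(1-c\alpha^{-14}\ell\gamma)\|f\|_\pi^2$.*

*Proof.* (i) Take $f_0=f$. For a block $J=\{k+1,\dots,k'\}$, Lemma A.4 and (A.8) give
$$\tfrac12\|(I-\Pi_J)f_k\|_\pi^2+\|(I-\mathsf Q)T_Jf_k\|_\pi^2\le\mathcal D .$$
Since $\|f_k-T_Jf_k\|_\pi\le2\|(I-\Pi_J)f_k\|_\pi$, we get $\|f_{k'}-f_k\|_\pi\le4\sqrt{\mathcal D}$. Chaining at most $C\alpha^2$ blocks yields $\|f_k-f\|_\pi\le C\alpha^2\sqrt{\mathcal D}$ for all $k\le\ell$. Therefore every block satisfies
$$\|(I-\Pi_J)f\|_\pi\le C\alpha^2\sqrt{\mathcal D}. \tag{A.9}$$

Right multiplication by $O$ acts isometrically on $L^2(\pi)$. If $O$ acts only on the columns in $J$, it fixes $\Pi_Jf$, so it moves $f$ by at most $C\alpha^2\sqrt{\mathcal D}$.

A general $O$ is a product of at most $C(\ell/t)^2\le C\alpha^4$ such factors. To see this, split the indices into consecutive groups of size $t/2$, the last possibly smaller. Block Givens elimination on adjacent groups reduces $O$ to a block upper triangular orthogonal matrix, which is block diagonal. The triangle inequality proves (i).

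(ii) Let $\bar f=\mathsf Sf$, and fix a block $J$ of length $t$. By (i) and (A.9), there is $\delta=C\alpha^6\sqrt{\mathcal D}$ with
$$\|f-\bar f\|_\pi\le\delta,\qquad\|(I-\Pi_J)\bar f\|_\pi\le\delta .$$
By rotation invariance, $\Pi_J\bar f$ is a function $\psi$ of the span of the columns outside $J$. So $\mathbb E\|\bar f(X)-\psi(Y)\|_F^2\le\delta^2$ whenever $X\sim\pi$ and $Y$ is a uniform subspace of $X$ of dimension $\ell-t$.

Run $t$ steps of the stationary chain of Algorithm 1,
$$\hat X_0\supset \hat W_1\subset \hat X_1\supset\dots\subset \hat X_t,$$
with $\hat W_i=\hat X_{i-1}\cap g_i^\perp$ for independent standard Gaussian vectors $g_i$. The subspace
$$Y=\bigcap_i\hat W_i=\hat X_0\cap g_1^\perp\cap\dots\cap g_t^\perp$$
is uniform in $\hat X_0$. By reversibility it is also uniform in $\hat X_t$. Consequently
$$\langle\bar f,(I-\mathcal P^t)\bar f\rangle_\pi=\tfrac12\mathbb E\|\bar f(\hat X_0)-\bar f(\hat X_t)\|_F^2\le2\delta^2 .$$

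Put $\tilde f=\mathcal P^t\bar f$. On $[0,1]$ we have $(1-x^t)^2\le1-x^t$ and $x^{2t}(1-x)\le(1-x^t)/t$. The spectral theorem gives
$$\|\tilde f-\bar f\|_\pi^2\le2\delta^2,\qquad\mathcal E(\tilde f)\le2\delta^2/t .$$

Next put $\hat f=Q_X\tilde f$, a bounded function of $X$. Since $\bar f=Q_X\bar f$, both $\|\hat f-\bar f\|_\pi^2$ and $\|(I-Q_X)\tilde f\|_\pi^2$ are at most $2\delta^2$. Let $u$ be the first column of $U$, and let $W$ be the span of the others. The function $Q_W\Pi_1\tilde f$ lies in the range of $\Pi_1$, and
$$\hat f-Q_W\Pi_1\tilde f=Q_W(I-\Pi_1)\tilde f-uu^\top\tilde f .$$
Given $X$, the vector $u$ is uniform on the unit sphere of $X$. Hence
$$\mathcal E(\hat f)\le2\mathcal E(\tilde f)+\frac2\ell\|(I-Q_X)\tilde f\|_\pi^2\le\frac{8\delta^2}t .$$

If $\delta\le\|f\|_\pi/5$, then $\|\hat f\|_\pi\ge\|f\|_\pi/2$, and Lemma A.3 gives $\delta^2\ge ct\gamma\|f\|_\pi^2$. If $\delta>\|f\|_\pi/5$, the same bound holds because $t\gamma\le\ell\gamma\le3$. In both cases
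$$\mathcal D\ge c\alpha^{-14}\ell\gamma\|f\|_\pi^2 .$$
The right side is at least $c\varepsilon^{35}$, so it absorbs the term $\varepsilon^{98}$ in $\mathcal D$. ∎

*Proof of Theorem 4.1(a).* Take $f_0=Q_X$, so that $f_k=\mathbb E[M_kM_k^\top\mid U_k]$ and $\|f_0\|_\pi^2\le d\le1/\varepsilon$. By Lemma A.5(ii) and $\ell\gamma\le3$, there is a multiple $K$ of $\ell$ with
$$K\le C\alpha^{14}\gamma^{-1}\log(1/\varepsilon),\qquad \|f_K\|_\pi^2\le\varepsilon^{19}.$$
Then $\mu(K)\le\mathbb E\operatorname{tr}f_K\le\sqrt d\,\|f_K\|_\pi\le\varepsilon$.

The proof of Proposition 2.2 shows that the stationary chain of sweeps is mixing. Apply the ergodic theorem to the logarithms of the squared norms of the products over consecutive stretches of $K$ steps. Their average converges almost surely to $\mathbb E\log\|M_K\|_2^2\le\log\varepsilon$. The first full frame of the actual run has a density with respect to $\pi$, so the same holds for that run. Since $\|e^k\|_2$ is nonincreasing, (2.3) gives
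$$\limsup_{k\to\infty}\frac1k\log\|e^k\|_2^2\le\frac{\log\varepsilon}K\le-c\alpha^{-14}\gamma. \qquad∎$$

*Proof of Theorem 4.1(b).* Take $f_0=zz^\top$, with $z$ from Lemma A.2. This is a bounded function of $X$, and
$$0.16\le\|f_0\|_\pi\le1,\qquad\mathcal E(f_0)\le4\mathcal E(z)\le8\gamma,\qquad\|f_k\|_\pi^2\le\mathbb E\|M_kz(X_0)\|_2^4\le\mu(k).$$
Each step satisfies
$$\langle f_0,f_{k-1}-f_k\rangle_\pi=\langle(I-\Pi_k)f_0,(I-\Pi_k)f_{k-1}\rangle_\pi$$
and
$$\|(I-\Pi_k)f_{k-1}\|_\pi^2\le\|f_{k-1}\|_\pi^2-\|f_k\|_\pi^2 .$$
Summing over $k\le K$ and applying Cauchy–Schwarz gives $\langle f_0,f_K\rangle_\pi\ge\|f_0\|_\pi^2-\sqrt{8K\gamma}\,\|f_0\|_\pi$. Hence, for an absolute constant $c_2>0$,
$$\mu(K)\ge\|f_K\|_\pi^2\ge0.01>\varepsilon\qquad\text{for all }K\le c_2/\gamma. \tag{A.10}$$
This proves (b). ∎

*Proof of Theorem 4.1(c).* Keep $f_0=zz^\top$, and put $\phi_j=\|T^jf_0\|_\pi^2\le\mu(j\ell)$. Let $\mathsf R$ reverse the order of the columns. Then $T^*=\mathsf RT\mathsf R$ and $\mathsf Rf_0=f_0$. By Lemma A.5(i),
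$$\begin{aligned}\sqrt{\phi_{2j}}&\ge\langle f_0,T^{2j}f_0\rangle_\pi=\langle\mathsf RT^jf_0,T^jf_0\rangle_\pi\\&=\phi_j-\tfrac12\|(I-\mathsf R)T^jf_0\|_\pi^2\\&\ge\phi_j-C_1\alpha^{12}(\phi_j-\phi_{j+1}+\varepsilon^{98}),\end{aligned} \tag{A.11}$$
with an absolute constant $C_1\ge1$.

Set $j_0=\lfloor c_2/(\ell\gamma)\rfloor$ and $\vartheta=8/j_0$. Since $\ell\gamma\le2\ell/d$, the hypothesis on $\ell$ makes $j_0$ large enough that $C_1\alpha^{12}\vartheta\le\frac14$. Set also
$$j_1=\Bigl\lfloor\frac{\log(1/\varepsilon)}{2\vartheta}\Bigr\rfloor\ge j_0,\qquad \psi_j=e^{\vartheta j}\phi_j.$$
By (A.10), $\psi_{j_0}>29$.

Suppose that $\phi_{j_1}\le\varepsilon$. Then $\psi_j\le1$ for $j=0$ and for $j_1\le j\le2j_1$. So the maximum of $\psi_j$ over $0\le j\le2j_1$ is attained at an index $j$ with $1\le j<j_1$. At this index,
$$\phi_{j-1}-\phi_j\le\vartheta\phi_{j-1},\qquad \phi_{j-1}\ge\phi_j\ge\sqrt\varepsilon.$$
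Inequality (A.11) at $j-1$ now gives $\phi_{2j-2}\ge\phi_j^2/4$. Thus
$$\psi_{2j-2}\ge\tfrac14e^{-2\vartheta}\psi_j^2>\psi_j,$$
which contradicts maximality.

Therefore $\mu(j_1\ell)\ge\phi_{j_1}>\varepsilon$, and $K(\varepsilon)>j_1\ell\ge c\gamma^{-1}\log(1/\varepsilon)$. ∎
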